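# A Clock for the Constellation: Near-Tight Limits of Joint Routing and Client Selection for High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In on-orbit federated learning (FL), participation is limited by what can be routed through a time-varying network. We determine, up to logarithmic factors, how fast learning can be on every such network that is known in advance. We assume that capacities count whole messages, relays only forward, no client has more than two thirds of the weight, and the model dimension is sufficiently large. The answer is a shortest-path length $\Lambda(T)$, which we call the routing clock. For average-smooth nonconvex losses, the minimax squared gradient norm after $T$ snapshots is $\tilde\Theta(L\Delta/\Lambda(T))$ once a burn-in has passed. For smooth strongly convex losses, a truncated clock determines the exponent of linear convergence. The lower bounds are information-theoretic. They allow unlimited local computation, arbitrary encoding of each message, and a scheduler that knows every loss function. The upper bounds use exact local gradients, data-independent sampling, and polynomial-time greedy routing.

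**Index Terms**—Satellite networks, federated learning, client selection, time-varying graphs, communication complexity.

## I. INTRODUCTION

In federated learning (FL) [2], a server trains a model by exchanging messages with clients that keep their own data. When both sides are low earth orbit (LEO) satellites, these messages cross links that appear and disappear on a predictable timetable. Zhao et al. [1] observed that client selection is then inseparable from routing. A set of clients can participate only if its downloads, local training and uploads all fit into a time-varying graph.

The scheme in [1] uses reported gradient norms to minimize a one-round bound on the loss, and its convergence guarantee has an error floor. The underlying question remains. How much can be learned on a given network by a given deadline, when selection, routing and the learning algorithm are all chosen optimally?

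Selection by local loss and by update norm is analyzed in [3] and [4]. The work in [5] optimizes a variance bound under Markovian participation constraints. Upper bounds for arbitrary and periodic participation appear in [6], [7], and a lower bound for block-cyclic data in [8]. When any client can be queried at any time, near-optimal oracle complexities are known [9]–[11]. The closest network-dependent result is due to Tyurin [12], who obtains near-optimal times for stochastic optimization on static graphs with in-network aggregation. None of these works characterizes a general time-varying routing constraint. Moreover, the multi-round lower bounds in [8], [9], [11]–[13] restrict the algorithm to oracle queries or to span-type updates.

We answer the question for the integer-capacity routing model of [1], in high dimension and under the assumptions of Section II. Our contributions are as follows.

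1. We define the routing clock and show that, up to logarithms, it plays the role of the number of full-participation rounds.
2. We give matching algorithms for average-smooth nonconvex losses (after a burn-in) and for smooth strongly convex losses. They need no bound on data heterogeneity. The second algorithm uses momentum on all dyadic time scales.
3. We prove the lower bounds without any oracle or span assumption. We are not aware of earlier tight round bounds of this kind for these classes, even for two clients.
4. We evaluate the clock for rotating visibility and identify when the rotation slows learning.

It follows that feedback-based selection, local training and asynchrony together improve the worst-case rate by at most logarithmic factors in this model.

## II. SYSTEM MODEL

### A. Federated Learning

The clients $\mathcal I=\{1,\dots,n\}$ have weights $\gamma_i\in(0,2/3]$ that sum to one. Write $\gamma_*=\min_i\gamma_i$ and $\gamma(A)=\sum_{i\in A}\gamma_i$, and use the same set notation for other vectors. Client $i$ knows a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. Put
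$$f=\sum_i\gamma_if_i,\qquad V(w,v)=\sum_i\gamma_i\|\nabla f_i(w)-\nabla f_i(v)\|^2 .$$
We consider two classes with known parameters.

- **Nonconvex (NC).** Here $F=f$, $F(0)-\inf F\le\Delta$, and $V(w,v)\le L^2\|w-v\|^2$. This average smoothness holds, in particular, if every $f_i$ is $L$-smooth. The error of an output $\hat w$ is $\|\nabla F(\hat w)\|^2$.
- **Strongly convex (SC).** Every $f_i$ is convex and $L$-smooth, $F=f+\frac\mu2\|\cdot\|^2$, and $\kappa=L/\mu\ge1$. The minimizer satisfies $\|w^*\|\le R$. The error is $\|\hat w-w^*\|^2$.

Set $\ell=1+\log_2(\kappa/\gamma_*)$, with $\kappa=1$ for NC. The letters $c,C$ denote positive absolute constants.

### B. Inter-Satellite Routing Model

As in [1], the network has one node for each satellite and each snapshot $t=1,\dots,T$. Arcs represent links or storage and never go back in time. Each arc has separate finite integer capacities for *downloads* (server to client) and *uploads* (client to server). Each message is one unit of flow and can be read only after it has arrived completely. Relays only forward.

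A download leaving in snapshot $t$ may depend on uploads that arrived before snapshot $t$. A download reaching client $i$ in snapshot $t$ is usable for uploads leaving in snapshot $H_i(t)\ge t$ or later. The given function $H_i$ models training time. We do not impose synchronous rounds.

A *window* $W$ is a possibly empty interval of snapshots. A *job* in $W$ is a triple $(i,t,t')$ with $t,t'\in W$ and $t'\ge H_i(t)$. A set of jobs is *feasible* if:

1. its clients are distinct;
2. within $W$, downloads can be routed jointly from the server to all its nodes $(i,t)$;
3. within $W$, uploads can be routed jointly from all its nodes $(i,t')$ to the server.

By flow integrality, splitting messages over several paths does not change feasibility. Let $r_W(A)$ be the largest number of clients of $A$ that a feasible job set serves.

### C. Problem Formulation

A *protocol* has a public random seed. At the start, all parties also receive $\lfloor d^{1/3}\rfloor$ bits of *advice*, which may be any function of the seed and of all the losses. The seed and advice determine a routable message schedule.

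Each message is an arbitrary function of the seed, the advice, the sender's usable messages and, for a client, its entire loss function. It has $\beta(d)$ bits, where
$$d\log_2d\le\beta(d)\le2^{d^{1/3}}.$$
The server outputs $\hat w$ after snapshot $T$.

For large $d$, the advice can encode any adaptive schedule, together with scalar reports such as gradient norms and losses. Our algorithms use no advice. Denote by $\mathcal E_{\rm NC}(T)$ and $\mathcal E_{\rm SC}(T)$ the infimum, over protocols, of the worst-case expected error.

The *hidden weight* $\omega(W)$ is the largest $\omega>0$ for which there are disjoint client groups $G_1,\dots,G_m$, $m\ge1$, with
$$\gamma(G_j)\ge\omega\ \text{ for all }j,\qquad r_W(G_1\cup\dots\cup G_m)\le m/2. \tag{1}$$
If no such groups exist, set $\omega(W)=0$. Every feasible job set misses at least half of the groups in (1). Note that $\omega(\emptyset)=1$.

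For $B\in[1,\infty]$, the *routing clock* is
$$\Lambda_B(T)=\min\sum_{k=1}^N\min\{B,\ \omega(W_k)^{-1/2}\}. \tag{2}$$
The minimum is over all sequences $0=t_0<\dots<t_N=T$ such that each $W_k=\{t_{k-1}+1,\dots,t_k-1\}$ has positive hidden weight. Write $\Lambda=\Lambda_\infty(T)$. If all clients can be served in every snapshot, then $\Lambda_B(T)=T$.

**Theorem 1.** *Fix any network, weights, horizon $T\ge1$ and class parameters as above. For all sufficiently large $d$,*
$$\frac{cL\Delta}{\Lambda\log(2\Lambda)}\le\mathcal E_{\rm NC}(T)\le\frac{C\ell^3L\Delta}{\Lambda}, \tag{3}$$
*where the upper bound requires $\Lambda\ge C\ell/\sqrt{\gamma_*}$. With $B=\sqrt\kappa$,*
$$\frac{R^2}8\exp\Big(-\frac{C\ell^2\Lambda_B(T)}{B}\Big)\le\mathcal E_{\rm SC}(T)\le8\kappa R^2\exp\Big(-\frac{c\Lambda_B(T)}{\ell^3B}\Big). \tag{4}$$
*The upper bounds use schedules that are independent of the losses and computable in polynomial time. With real-valued messages, they hold for every $d$.*

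Section III proves the upper bounds, and Section IV proves the lower bounds.

## III. ALGORITHM

### A. Choosing Windows

Each of the three feasibility conditions defines a matroid on the jobs. The first is a partition matroid, and the other two are gammoids [18]. (The NP-hardness reduction in [1] uses capacities that are fractions of an upload, so it does not conflict with this fact.)

Relax feasibility by giving each job a value in $[0,1]$ and routing that amount of download and upload flow. Require the total value $p_i$ of the jobs of client $i$ to be at most one. Let $\mathcal P_W$ be the polytope of the resulting vectors $p$.

A feasible job set $S$ *saturates* a client if no job of that client can be added to $S$. This includes the clients that $S$ serves. The next lemma is the usual greedy bound for an intersection of matroids.

**Lemma 2.** *If $S$ saturates every client in $A$, then $p(A)\le3|S|$ for all $p\in\mathcal P_W$. In particular, $r_W(A)\le3|S|$.*

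*Proof.* Every job of a client in $A$ lies in the span of $S$ in one of the three matroids. By flow integrality, the fractional value of any set of jobs is at most its rank in each matroid. Each of the three spans has rank $|S|$. ∎

For a threshold $\theta\in(0,1]$, let $q_i=\min\{1,\gamma_i/\theta\}$. Client $i$ is *heavy* if $q_i=1$ and *light* otherwise. Call $W$ *$\theta$-rich* if
$$\min_{p\in\mathcal P_W}\sum_i(q_i-12p_i)_+<1. \tag{5}$$
This condition is tested by a linear program of polynomial size.

**Lemma 3.** *If $\omega(W)<\theta$, then $W$ is $\theta$-rich.*

*Proof.* Split any client set $A$ into heavy singletons, light bundles with $1\le q(\cdot)<2$, and a remainder with $q(\cdot)<1$. Suppose that there are $m$ singletons and bundles. Each has weight at least $\theta$, so $m\le2r_W(A)$ by (1). Hence
$$q(A)<2m+1\le4r_W(A)+1 .$$

By the minimax theorem, the left side of (5) equals
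$$\max_{y\in[0,1]^n}\Big(\langle q,y\rangle-12\max_{p\in\mathcal P_W}\langle p,y\rangle\Big).$$
Fix a maximizing $y$, and add jobs greedily in nonincreasing order of $y_i$. By Lemma 2, the result serves at least $r_W(A_\tau)/3$ clients of each set $A_\tau=\{i:y_i>\tau\}$. The maximum is therefore at most $\int_0^1(q(A_\tau)-4r_W(A_\tau))\,d\tau<1$. ∎

Our algorithms use the network only through *requests*. A request with threshold $\theta$ receives the shortest $\theta$-rich window that begins at the first unused snapshot. Its *price* is $\min\{B,\theta^{-1/2}\}$, where $B=\infty$ for NC and $B=\sqrt\kappa$ for SC. For the analysis, append snapshots after $T$ in which all clients can be served, so that every request is defined.

**Lemma 4.** *A sequence of requests with total price less than $\Lambda_B(T)$ finishes by snapshot $T$.*

*Proof.* Otherwise, cut the sequence of windows at $T$ and delete the last snapshot of each remaining window. None of the shortened windows is rich for its threshold $\theta$, so each has hidden weight at least $\theta$ by Lemma 3. They give a sequence in (2) whose value is at most the total price, a contradiction. ∎

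### B. Client Selection and Routing

Draw a candidate set $\mathcal C$ by including each client $i$ independently with probability $q_i$. Let $M=\lceil37\ln n\rceil=O(\ell)$. Algorithm 1 uses greedy feasibility checks, as does the heuristic in [1]. Each check takes two maximum-flow computations.

---

**Algorithm 1** Collecting gradients at $w$ from $\mathcal C$, with threshold $\theta$

Repeat $M$ times:

1. Request a window with threshold $\theta$, and set $S\leftarrow\emptyset$.
2. Scan the uncollected candidates in a fixed order, heavy clients first. For each, add one of its jobs to $S$ if the result is feasible.
3. Route $w$ to the clients of $S$. Each returns $\nabla f_i(w)$.

---

To estimate $u=\nabla f(w)-\nabla f(v)$, run Algorithm 1 at $w$ and then at $v$, with the same $\mathcal C$. Put $u_i=\gamma_i(\nabla f_i(w)-\nabla f_i(v))$. Let $\hat u(w,v;\theta)$ be the sum of $u_i/q_i$ over the candidates collected in both runs.

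**Lemma 5.** *Algorithm 1 collects every heavy client, and $\mathbb E\|\hat u-u\|^2\le20\,\theta V(w,v)$.*

*Proof.* In a rich window, Lemma 2 and (5) show that every set $A$ saturated by $S$ satisfies
$$q(A)<36|S|+1. \tag{6}$$
Apply this just after the heavy clients have been scanned. By integrality, each window collects at least a fraction $1/36$ of the remaining heavy clients. Since $n(35/36)^M<1$, all are collected.

The windows do not depend on $\mathcal C$, so we can analyze either run by deferred decisions. Scan all clients, and reveal whether $i\in\mathcal C$ only when $i$ is unsaturated at its turn. Let $U$ and $U'$ be the sets of unrevealed clients before and after a window. Then
$$\mathbb E|S|=\mathbb Eq(U)-\mathbb Eq(U'),$$
and the final $S$ saturates $U'$. By (6),
$$\mathbb Eq(U')-1\le\tfrac{36}{37}\big(\mathbb Eq(U)-1\big).$$

Thus the final unrevealed set $U$ has $\mathbb Eq(U)\le2$, and it contains only light clients. Given $U$, its membership coins are still independent with probabilities $q_i$. The uncollected candidates are $\mathcal C\cap U$. Since $\sum_{i\text{ light}}\|u_i\|^2/q_i\le\theta V$, Cauchy–Schwarz gives
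$$\mathbb E\Big(\sum_{i\in\mathcal C\cap U}\frac{\|u_i\|}{q_i}\Big)^2\le\mathbb E\Big[\Big(\sum_{i\in U}\|u_i\|\Big)^2+\sum_{i\in U}\frac{\|u_i\|^2}{q_i}\Big]\le3\theta V .$$
The complete sum $\sum_{i\in\mathcal C}u_i/q_i$ has mean $u$ and variance at most $\theta V$. Accounting for both runs, Minkowski's inequality bounds the mean squared error by $(1+2\sqrt3)^2\theta V\le20\theta V$. ∎

For $\theta\le\gamma_*$, all clients are heavy and $\hat u=u$. A single run with $\theta=\gamma_*$ returns $\nabla f(w)$ exactly. We call this a *full pass*.

The estimator $\hat u$ can be biased, because some clients may be unreachable. We remove the bias by randomized telescoping [19], [20]. Draw $Q\ge1$ with $\Pr(Q=j)=2\cdot3^{-j}$. Compute $\hat u_j=\hat u(w,v;4^{-j}\theta)$ for $j=0,\dots,Q$, in this order, and set
$$\bar u(w,v;\theta)=\hat u_0+\tfrac12\,3^Q(\hat u_Q-\hat u_{Q-1}).$$

**Lemma 6.** *The estimator $\bar u$ has mean $u$, variance at most $450\,\theta V(w,v)$, and expected price at most $14M\theta^{-1/2}$.*

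*Proof.* The windows used for $\hat u_j$ are the same for all $Q\ge j$. We may therefore regard $(\hat u_j)$ as an infinite sequence independent of $Q$. It is eventually equal to $u$, so the mean telescopes to $u$.

By Lemma 5, the second moment of the correction term is at most
$$\sum_{j\ge1}\tfrac12\,3^j\cdot9\cdot4^{-j}\cdot20\theta V=270\theta V,$$
and $(\sqrt{20}+\sqrt{270})^2\le450$. The expected price is at most $2M\theta^{-1/2}(1+\sum_{j\ge1}3^{1-j}2^j)=14M\theta^{-1/2}$. ∎

### C. Convergence Analysis

We track the gradient on a binary tree, as in nested variance reduction [21], [22]. Let $2^{\nu(k)}$ be the largest power of two dividing $k$. Obtain $g_0=\nabla f(w_0)$ by a full pass, and set
$$g_k=g_{k-2^j}+\hat u(w_k,w_{k-2^j};\theta_j),\qquad j=\nu(k). \tag{7}$$
If $\xi_m$ is the error of the estimator called in iteration $m$, then
$$e_k:=g_k-\nabla f(w_k)=\sum_{m\ge1:\ m\le k<m+2^{\nu(m)}}\xi_m. \tag{8}$$
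We first analyze real-valued messages.

**Theorem 7.** *The upper bound in (3) holds when $\Lambda\ge C\ell/\sqrt{\gamma_*}$.*

*Proof.* Use $w_0=0$, $w_{k+1}=w_k-g_k/(2L)$, and $\theta_j=\max\{\gamma_*,4^{-j}/(20\ell^2)\}$. Output a uniformly random one of $w_0,\dots,w_{N-1}$.

At most $\ell$ levels $j$ have $\theta_j>\gamma_*$, and all other levels are exact. At an inexact level $j=\nu(m)$, Lemma 5 gives
$$\mathbb E\|\xi_m\|^2\le5\theta_j2^j\sum_{k=m-2^j}^{m-1}\mathbb E\|g_k\|^2 .$$
These index intervals are disjoint within each level. Hence (8) gives
$$\sum_{k<N}\mathbb E\|e_k\|^2\le\ell\sum_{1\le m<N}2^{\nu(m)}\mathbb E\|\xi_m\|^2\le\frac14\sum_{k<N}\mathbb E\|g_k\|^2 .$$
Since $F$ is $L$-smooth,
$$4L\big(F(w_{k+1})-F(w_k)\big)\le-\|\nabla F(w_k)\|^2-\tfrac12\|g_k\|^2+\|e_k\|^2 .$$
Summing shows that the expected error is at most $4L\Delta/N$.

The full pass has price $M/\sqrt{\gamma_*}$. Level $j$ has at most $N2^{-j}$ calls, each of price $2M\min\{\gamma_*^{-1/2},\sqrt{20}\,\ell2^j\}$. Their total price is $O(N\ell^3)$. By Lemma 4, we can take $N=\lfloor c\Lambda/\ell^3\rfloor$. If this is zero, output $0$ and use $\|\nabla F(0)\|^2\le2L\Delta$. ∎

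In (8), an error of level $j$ persists for $2^j$ iterations. To accelerate in the presence of such errors, we damp the iterates on every dyadic scale. The method builds on the primal-dual view of acceleration in [23] and the snapshot momentum of [10].

**Theorem 8.** *The upper bound in (4) holds.*

*Proof.* Normalize $\mu=1$ and $L=B^2$. Let $N=2^J$ be the least power of two with $N\ge8B(J+1)$. Then $J=O(\ell)$ and $N=O(B\ell)$.

An *epoch* starts from a pair $(w_0,z_0)$, with $z_k=z_0$ for $k<0$. For $k=1,\dots,N$, solve (9) for $w_k$, compute $g_k$, and solve (10) for $z_k$:
$$2B\sum_{j=0}^{\nu(k)}(w_k-w_{k-2^j})+w_k=2z_{k-1}-z_{k-2}, \tag{9}$$
$$2B\sum_{j=0}^{J}2^{-j}(z_k-z_{k-2^j})+z_k=-g_k. \tag{10}$$
Here $g_k$ follows (7), with $\bar u$ in place of $\hat u$ and $\theta_j=4^{-j}/450$. The epoch returns the averages of $w_1,\dots,w_N$ and of $z_1,\dots,z_N$. All second moments are finite, by Lemma 6 and induction.

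Let $D(v,w)=f(v)-f(w)-\langle\nabla f(w),v-w\rangle$. Convexity and smoothness of the $f_i$ give
$$\|\nabla f(w)-\nabla f(v)\|^2\le V(w,v)\le2B^2D(v,w). \tag{11}$$
Put $\varphi(w)=D(w,w^*)$, $y_k=\nabla\varphi(w_k)=\nabla f(w_k)+w^*$, and $\zeta_k=z_k-w^*$. Define
$$\mathcal Z=\sum_{k=1}^N\sum_{j=0}^J2^{-j}\|z_k-z_{k-2^j}\|^2,\qquad\mathcal D=\sum_{k=1}^N\sum_{j=0}^{\nu(k)}D(w_{k-2^j},w_k).$$

Subtract $w^*$ from both sides of (10), take the inner product with $\zeta_k$, and sum over $k$. Each lag telescopes, giving
$$B\mathcal Z+\sum_k\|\zeta_k\|^2\le B(J+1)\|\zeta_0\|^2-\sum_k\langle y_k+e_k,\zeta_k\rangle. \tag{12}$$
Treat (9) in the same way with $y_k$. We have $\langle y_k,w_k-v\rangle=\varphi(w_k)-\varphi(v)+D(v,w_k)$ and $\langle y_k,w_k-w^*\rangle\ge\varphi(w_k)$. Thus
$$2B\mathcal D+2B\varphi(w_N)+\sum_k\varphi(w_k)\le2B(J+1)\varphi(w_0)+\sum_k\langle y_k,2\zeta_{k-1}-\zeta_{k-2}\rangle. \tag{13}$$

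Add (12) and (13). After summation by parts, the terms containing $y_k$ equal
$$\sum_{k=1}^{N-1}\langle y_{k+1}-y_k,z_k-z_{k-1}\rangle-\langle y_N,z_N-z_{N-1}\rangle .$$
By Young's inequality and (11), this is at most $\frac B2\mathcal Z+B\mathcal D+B\varphi(w_N)$.

Now consider a term $\langle\xi_m,\zeta_k\rangle$ arising from (8), with $j=\nu(m)$. Since $k-2^j<m$, the vector $\zeta_{k-2^j}$ is fixed before $\xi_m$ is drawn. By unbiasedness, we may replace $\zeta_k$ by $z_k-z_{k-2^j}$ inside the expectation. Each pair $(k,j)$ occurs at most once, so
$$-\mathbb E\sum_k\langle e_k,\zeta_k\rangle\le\frac B2\mathbb E\mathcal Z+\sum_m\frac{4^{\nu(m)}}{2B}\mathbb E\|\xi_m\|^2\le\frac B2\mathbb E\mathcal Z+B\,\mathbb E\mathcal D .$$
The last step uses Lemma 6 and (11). With $\Phi(w,z)=\varphi(w)+\frac12\|z-w^*\|^2$, we obtain
$$\mathbb E\sum_k\big(\varphi(w_k)+\|\zeta_k\|^2\big)\le2B(J+1)\Phi(w_0,z_0).$$
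By convexity, an epoch reduces the expected value of $\Phi$ by a factor of at least four.

The expected price of an epoch is at most $MB+O(MNJ)=O(B\ell^3)$. The price is determined by the draws $Q$, which can be made in advance. Skip the epoch if its price exceeds $CB\ell^3$. For suitable $C$, this has probability at most $1/4$. Each attempt therefore at least halves $\mathbb E\Phi$, at a price of at most $CB\ell^3$.

Start from $(0,0)$, where $\Phi\le\kappa R^2$. Make $\lceil\Lambda_B(T)/(CB\ell^3)\rceil-1$ attempts and output $z$. Lemma 4 gives the upper bound in (4), with prefactor $4\kappa R^2$. ∎

It remains to use finite messages. Rescale so that $L=1$ and either $\Delta=1$ or $R=1$. Then $\|\nabla f(0)\|\le2$. In the first full pass, client $i$ sends $\gamma_i\nabla f_i(0)$ coordinatewise modulo $8$, and these residues determine $\nabla f(0)$. Later it sends $\nabla f_i(w)-\nabla f_i(0)$. This suffices because the algorithms use only differences and complete sums.

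For each outcome of the coins, the run is a composition of linear maps and $\gamma_*^{-1/2}$-Lipschitz gradient maps. Their number and coefficients are bounded independently of $d$, since every request uses at least one snapshot. Hence, for some $C_1$ independent of $d$, all messages other than the residues have norm at most $C_1$, and rounding errors of norm $\delta$ move the output by at most $C_1\delta$. A grid of spacing $\delta/\sqrt d$ needs $\frac12\log_2d+O(1)$ bits per coordinate. A small fixed $\delta$ gives the upper bounds of Theorem 1 for large $d$.

## IV. LOWER BOUNDS

Splitting a chain-like loss among clients is a standard device [11], [13], [14]. A client that knows its whole loss, however, can simply transmit its part of an ordinary chain. We prevent this by hiding each link in a large table of decoys. The resulting task is a form of pointer chasing [15], related to the hidden pointer chasing of [16]. Communication lower bounds for discrete local search appear in [17].

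### A. Chains Adapted to the Network

Fix an optimal sequence in (2), with windows $W_1,\dots,W_N$. For each window, fix groups as in (1) with $\omega=\omega(W_k)$, and put $\bar h_k=\min\{B,\omega(W_k)^{-1/2}\}$. Note that $N\le\Lambda_B(T)$. Since all $\gamma_i\le2/3$, we can split $\mathcal I$ into an odd side and an even side, each of weight at least $1/3$.

A *chain* consists of links $e=1,\dots,E$. Link $e$ has a length $h_e$ and a set $O_e$ of owners. By default, $O_e$ is the whole side with the parity of $e$. Given an integer $P\ge1$, append the following links for each $k=1,\dots,N$:

1. Links of lengths $1,2,4,\dots$, up to the largest power of two not exceeding $\bar h_k$.
2. $P$ pairs of links of length $\bar h_k$. For each pair, choose a group $G$ of $W_k$. Take a side that holds at least half of the weight of $G$, and restrict the owners of the link with that parity to $G$.

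Finish with one link of length $1$. We use one chain for every possible sequence of group choices. All chains have the same lengths, and no client owns two consecutive links. Moreover,
$$h_{e+1}\le2h_e,\qquad\sum_eh_e\le(2P+3)\Lambda_B(T),\qquad\gamma(O_e)\ge\frac1{3h_e^2}\ \text{ if }h_e<B. \tag{14}$$

Fix a schedule and a chain, and assign *levels* to messages as follows. The level of a download is the largest level of an upload that arrived in an earlier snapshot than the download left. For an upload by client $i$, let $e$ be the largest level among its usable downloads. Its level is $e+1$ if $i\in O_{e+1}$, and $e$ otherwise. Empty maxima are zero, and $O_{E+1}=\emptyset$.

A message depends only on messages of the same or lower level. Also, no message of level $e$ is sent by an owner of link $e+1$. Call the chain *blocked* if no upload of level $E$ arrives by snapshot $T$.

**Lemma 9.** *Every schedule blocks at least a fraction $(1-2^{-P})^N$ of the chains.*

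*Proof.* Let $A_k$ be the set of clients that have a download leaving in $W_k$ and usable for an upload arriving in $W_k$. A feasible job set serves $A_k$, so $A_k$ meets at most half of the groups of $W_k$. Hence, in at least the stated fraction of chains, every window $W_k$ has a restricted link with no owner in $A_k$.

Take such a chain. Let $\lambda(t)$ be the largest level received by the server by snapshot $t$, so that $\lambda(t)\le\lambda(t-1)+1$. Let $E_k$ be the last link appended for $W_k$, with $E_0=0$. We show by induction that $\lambda(t_k)\le E_k$.

Let $e$ be a restricted link of $W_k$ with no owner in $A_k$. Then $e\ge E_{k-1}+2$. Suppose that $\lambda$ first reaches $e$ within $W_k$. The responsible upload comes from a client of $O_e$ with a usable download of level $e-1>\lambda(t_{k-1})$. That download left in $W_k$, so the client belongs to $A_k$, a contradiction.

Thus $\lambda(t_k-1)<e$ and $\lambda(t_k)\le E_k$. Finally, $\lambda(T)\le E_N<E$. ∎

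### B. Hiding the Links

Give every link of every chain its own block $x_e$ of $d_0$ coordinates. Take $d_0$ as large as $d$ permits, and leave the other coordinates unused. The number of blocks is fixed, so $d_0=\Theta(d)$.

Let $\Omega=\{\pm d_0^{-1/2}\}^{d_0}$ and $K=\lceil2^{\sqrt{d_0}}\rceil$. Link $e$ has a *table* $X_e$ of $K$ source–target pairs $(a,b)\in\Omega^2$ and a hidden index $J_e\in\{1,\dots,K\}$. Fix $v_0\in\Omega$, and let $v_e$ be the target of entry $J_e$.

Start with all tables and indices independent and uniform. Let $\mathbb P_e$ be this law conditioned on the source of entry $J_j$ being $v_{j-1}$ for every $j\le e$. We draw the chains independently from $\mathbb P_E$. Entry $J_e$ is *planted*, and the others are *decoys*. The loss of a client will depend only on the tables that it owns.

Put $\eta=d_0^{-1/8}$. Call the tables *good* if any two source or target vectors have inner product at most $\eta$ in absolute value, apart from the planted equalities. By Hoeffding's inequality and a union bound, this has probability $1-o(1)$ as $d\to\infty$. On other tables, extend the protocol arbitrarily.

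**Lemma 10.** *Uniformly over protocols and seeds, the following holds with probability $1-o(1)$. In every chain blocked by the schedule used, the last block $\hat x_E$ of the output satisfies*
$$\|\hat x_E-\alpha v_E\|\ge\alpha/\sqrt2\quad\text{for all }\alpha>0. \tag{15}$$

*Proof.* Fix the seed and a value of the advice, and run the protocol with that value on all inputs. The schedule is now fixed. Take a blocked chain, and fix the tables of all other chains. Let $\bar\beta=O(2^{d^{1/3}})$ bound the total number of message bits, and let $\Pi_e$ consist of all messages of level at most $e$.

Put $Y_e=(\Pi_{e-1},(X_j)_{j\ne e})$. Under $\mathbb P_e$, let $\delta_e$ be the total variation distance between the law of $(Y_e,v_e)$ and the product of the law of $Y_e$ with the uniform law. Since $\Pi_0$ does not depend on $X_1$, we have $\delta_1=0$. We claim that
$$\delta_{e+1}\le2\Big(\delta_e+\sqrt{\bar\beta/K}\Big). \tag{16}$$

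Let $Z=(\Pi_{e-1},(X_j)_{j\ne e,e+1})$, which is a function of $Y_e$. Under $\mathbb P_e$, the table $X_{e+1}$ is uniform and independent of all other tables and indices. No client owns both $X_e$ and $X_{e+1}$. Hence, once the other tables are fixed, each value of $\Pi_{e-1}$ defines a product set in $(X_e,X_{e+1})$. It follows that $(X_e,v_e)$ and $X_{e+1}$ are independent given $Z$.

Let $p_Z(a,b)$ be the conditional density under $\mathbb P_e$, relative to the uniform law, of entry $J_{e+1}$ of $X_{e+1}$. The variable $Z$ carries at most $\bar\beta$ bits of information about the $K$ independent entries, and $J_{e+1}$ is independent and uniform. Pinsker's inequality therefore gives
$$\mathbb E\big(1-p_Z(a,b)\big)_+\le\sqrt{\bar\beta/K}$$
for independent uniform $a,b$.

The law $\mathbb P_{e+1}$ is $\mathbb P_e$ conditioned on the source of this entry being $v_e$, an event of probability $1/|\Omega|$. Compare two laws of $(Z,X_e,v_e,v_{e+1})$. The first is its law under $\mathbb P_{e+1}$. In the second, $(Z,X_e,v_e)$ follows $\mathbb P_e$ and $v_{e+1}$ is independent and uniform. By the conditional independence above, the first law has density $p_Z(v_e,v_{e+1})$ relative to the second. Their distance, computed under the second law, is
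$$\mathbb E\big(1-p_Z(v_e,v_{e+1})\big)_+\le\delta_e+\sqrt{\bar\beta/K}.$$
No owner of link $e+1$ sends a message of level $e$, so $Y_{e+1}$ is a function of $(Z,X_e)$. Replacing its marginal in the product law by its $\mathbb P_{e+1}$ marginal at most doubles the bound. This proves (16).

Thus $\delta_E\le2^E\sqrt{\bar\beta/K}$. Since the chain is blocked, the output is a function of $Y_E$. If (15) fails, then $\hat x_E$ makes an angle smaller than $\pi/4$ with $v_E$. For an independent uniform $v_E$, this has probability at most $\exp(-d_0/4)$.

Finally, take a union bound over the chains and the at most $2^{d^{1/3}}$ advice values. The total tends to zero because $d^{1/3}=o(\sqrt{d_0})$. The actual execution is one of those just considered. ∎

In both constructions below, link $e$ contributes a function $\Psi_e(x_{e-1},x_e)$ determined by $X_e$, and
$$f_i=\sum_{\text{chains}}\ \sum_{e:\,i\in O_e}\frac{\Psi_e}{\gamma(O_e)}. \tag{17}$$
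Then $f$ is the sum of all the $\Psi_e$. The terms of any single $f_i$ act on disjoint blocks. It suffices to show that good tables give an instance in the class, and that (15) then forces a large error. Averaging over the seed then yields one fixed instance whose expected error is at least $1-o(1)$ times that bound.

### C. Nonconvex Losses

The difficulty here is that decoys could create stationary points. We let an active link barely overcome a quadratic restoring force, so that an isolated decoy cannot sustain itself.

**Theorem 11.** *The lower bound in (3) holds for all sufficiently large $d$.*

*Proof.* Take $B=\infty$ and $P=\lceil\log_2(2N)\rceil$. By Lemma 9, at least half of the chains are blocked.

*Construction.* Let $\rho=1/100$, and take $d$ large enough that $\eta\le\rho$. Fix a smooth nonincreasing function $\sigma$ that equals $1$ on $[0,\frac12]$, equals $0$ on $[1,\infty)$, and has $|\sigma'|\le3$. Put $s(y)=\sigma(\|y\|/\rho)$. By compactness, there is an absolute $\delta\in(0,1]$ such that $\|\nabla s(y)\|\ge1/8$ implies $s(y)\le1-\delta$.

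Set $\epsilon=\rho\delta$ and
$$g(t)=\int_{-\infty}^t\big(\min\{\tau+\epsilon,\,2-\tau\}\big)_+\,d\tau .$$
Then $0\le g(t)\le\min\{2,(t+\epsilon)_+^2/2\}$. For every unit vector $v$,
$$\big\langle y-g'(\langle y,v\rangle)v,\ y-v\big\rangle\ge\tfrac\epsilon2\|y-v\|^2. \tag{18}$$
To see this, decompose $y$ along $v$ and its orthogonal complement. For $t\ge1$, we have $t-g'(t)\ge t-1$. For $t\le1$,
$$g'(t)-t\ge\max\{\min\{\epsilon,2(1-t)\},-t\}\ge\tfrac\epsilon2(1-t).$$

Write $y_e=x_e/h_e$ and $y_0=v_0$, and define
$$\Psi_e=h_e\Big[\tfrac12\|y_e\|^2-\sum_{(a,b)\in X_e}s(y_{e-1}-a)\,g(\langle y_e,b\rangle)\Big].$$

*Class parameters.* For good tables, the bumps in this sum have separated supports. Hence $\nabla\Psi_e$ is $(C/h_e)$-Lipschitz, using $h_e\le2h_{e-1}$. By (14) and (17),
$$V(x,x')=\sum_{\text{chains}}\sum_e\frac{\|\nabla\Psi_e(x)-\nabla\Psi_e(x')\|^2}{\gamma(O_e)}\le C\|x-x'\|^2 .$$
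Also, $\Psi_e\ge-2h_e$ everywhere and $\Psi_e\le0$ at the origin. Each chain therefore contributes at most $2\sum_eh_e=O(\Lambda\log(2\Lambda))$ to $F(0)-\inf F$.

*Gradient bound.* We show that a chain with $\|y_E-v_E\|>\rho/2$ has gradient norm at least $\epsilon\rho/4$. Let $e$ be the first index with $\|y_e-v_e\|>\rho/2$. The planted entry of $X_e$ is fully active, so $\nabla_{x_e}F=A+A'$, where
$$A=y_e-g'(\langle y_e,v_e\rangle)v_e,\qquad A'=-\frac{h_{e+1}}{h_e}\sum_{(a,b)\in X_{e+1}}g(\langle y_{e+1},b\rangle)\nabla s(y_e-a).$$
For $e=E$, we have $A'=0$.

Suppose first that $y_e$ is at distance at least $\rho$ from every decoy source of $X_{e+1}$. Then $A'$ is a nonnegative multiple of $y_e-v_e$, and (18) gives $\|A+A'\|\ge\epsilon\rho/4$.

Otherwise, $\|y_e-a\|<\rho$ for a decoy $(a,b)$. Then $\|A\|\ge\langle A,a\rangle\ge1-\rho-2\eta>0.9$, so we are done if $\|A'\|\le1/2$. Assume that $\|A'\|>1/2$, and put $t=\langle y_{e+1},b\rangle$. Then
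$$2g(t)\,\|\nabla s(y_e-a)\|>\tfrac12 .$$
This has two consequences. First, $t>2\rho$, since otherwise the left side is at most $27\rho$. Second, $\|\nabla s(y_e-a)\|>1/8$, so $s(y_e-a)\le1-\delta$.

The decoy target $b$ has inner product at most $\eta$ with every source of $X_{e+2}$. Hence $y_{e+1}$ is farther than $\rho$ from all those sources, and link $e+2$, if present, contributes nothing to its gradient. Therefore
$$\langle\nabla_{x_{e+1}}F,b\rangle=t-s(y_e-a)g'(t)\ge t-(1-\delta)(t+\epsilon)\ge\epsilon .$$

*Conclusion.* By (15), the gradient bound applies at the output to at least half of the chains. The squared gradient norm, divided by the product of our bounds on smoothness and on $F(0)-\inf F$, is thus at least $c/(\Lambda\log(2\Lambda))$. This ratio is unchanged by rescaling arguments and values. Rescaling to the given $L$ and $\Delta$ completes the proof. ∎

### D. Strongly Convex Losses

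**Theorem 12.** *The lower bound in (4) holds for all sufficiently large $d$.*

*Proof.* Normalize $\mu=1$ and $L=B^2$, and take $P=\lceil\log_2(2B)\rceil$. By Lemma 9, the blocked fraction is at least $\exp(-\Lambda_B(T)/B)$.

*Construction.* Put $\omega_e=1/(3h_e^2)$ if $h_e<B$, and $\omega_e=\min\{\gamma_*,1/(3B^2)\}$ otherwise. Then $\gamma(O_e)\ge\omega_e$. With $h_{E+1}=B$, define
$$c_e=\tfrac12B^2\omega_eh_e,\qquad m_e=h_e+h_{e+1},\qquad y_e=x_e/\sqrt{m_e},\qquad y_0=v_0 .$$
Let $\Psi_e=c_e\operatorname{dist}^2((y_{e-1},y_e),\mathcal K_e)$, where
$$\mathcal K_e=\{(y,y'):\langle y,a\rangle-\langle y',b\rangle\le2\eta\ \text{ for all }(a,b)\in X_e\}.$$
Squared distance to a nonempty closed convex set is convex and $2$-smooth. Since $m_{e-1},m_e\ge h_e$, every $f_i$ in (17) is convex and $B^2$-smooth.

*The minimizer.* Consider points $y_e=\alpha_ev_e$ with $\alpha_e\in[0,1]$ and $\alpha_0=1$. Projection onto the planted half-space keeps both coefficients in $[0,1]$. For good tables, the projected point also satisfies all decoy constraints, so it is the projection onto $\mathcal K_e$. At these points, the optimality conditions for $F$ are therefore those of
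$$\tfrac12\sum_ec_e(\alpha_{e-1}-\alpha_e-2\eta)_+^2+\tfrac12\sum_em_e\alpha_e^2. \tag{19}$$

For $\eta=0$, consider the linear equations
$$I_e:=c_e(\alpha_{e-1}-\alpha_e)=I_{e+1}+m_e\alpha_e,\qquad I_{E+1}=0 .$$
Solving backward and normalizing gives $1=\alpha_0>\alpha_1>\dots>\alpha_E>0$, so this solution minimizes (19). By strong convexity, the minimizer of (19) tends to it as $\eta\to0$. For large $d$, that minimizer lies in $(0,1)^E$ and hence gives the minimizer of $F$. It suffices to estimate the limit.

*Decay along the chain.* Put $Z_e=h_e+I_e/\alpha_{e-1}$. Then $Z_{E+1}=B$, $I_e/\alpha_e=h_e+Z_{e+1}$, and
$$\frac1{Z_e-h_e}=\frac1{h_e+Z_{e+1}}+\frac1{c_e}.$$
Since $h_e\le B$,
$$\frac1{c_e}\ge\frac{2h_e}{B^2}\ge\frac1{2B-h_e}-\frac1{2B+h_e}.$$
Backward induction gives $Z_e\le2B$. Consequently,
$$\frac{\alpha_{e-1}}{\alpha_e}\le1+\frac{3B}{c_e}\le\exp\Big(\frac{C\ell h_e}B\Big).$$
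Indeed, $3B/c_e$ equals $18h_e/B$ when $h_e<B$, and is at most $18/\gamma_*$ when $h_e=B$. By (14),
$$\alpha_E\ge\exp(-C\ell^2\Lambda_B(T)/B).$$

*Conclusion.* The squared norm of a chain's minimizer is $\sum_em_e\alpha_e^2\le I_1\le2B$. Its last block has squared norm at least $B\alpha_E^2$. By (15), every blocked chain contributes at least $B\alpha_E^2/2$ to the error. Hence
$$\frac{\|\hat w-w^*\|^2}{\|w^*\|^2}\ge\Big(\frac14-o(1)\Big)\alpha_E^2\exp\Big(-\frac{\Lambda_B(T)}B\Big).$$
Replace each $f_i(w)$ by $\lambda^2f_i(w/\lambda)$, with $\lambda$ chosen so that $\|w^*\|=R$. This proves the bound and completes the proof of Theorem 1. ∎

## V. EXAMPLE: ROTATING VISIBILITY

Consider $n$ equally weighted clients in $m$ orbital planes of equal size. The server sees one plane per snapshot, in rotation. Within that snapshot it can send $b\le n/m$ downloads to clients of its choice in that plane and receive $b$ uploads, with $H_i(t)=t$.

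**Corollary 13.** *For $T\ge n/b$,*
$$\Lambda_B(T)=\Theta\Big(\frac{T}{m+\sqrt n/b+n/(bB)}\Big).$$

*Proof.* A window of length $\lfloor m/2\rfloor$ has hidden weight at least $1/2$, using the unseen planes as one group. A window of length $\lfloor n/(2b)\rfloor$ has hidden weight at least $1/n$, using all singletons. Using either length throughout (2) gives the upper bound.

Conversely, take a window of length $\tau$ with hidden weight $\omega>0$. If $\tau<m$, its term in (2) is at least $(\tau+1)/m$. Otherwise, every plane is visited at least $u=\lfloor\tau/m\rfloor$ times, so $r_W(A)\ge|A|\min\{1,ubm/n\}$. Then (1) forces $2ubm\le\min\{n,1/\omega\}$. Since $\tau+1\le2um$, the term is at least $(\tau+1)\min\{bB/n,\,b/\sqrt n\}$. Summing proves the lower bound. ∎

For small $\varepsilon$ and large $d$, the optimal time to reach $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ is therefore
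$$\tilde\Theta\big((m+\sqrt n/b)\,L\Delta/\varepsilon^2\big).$$
For comparison, the bound in [7] for cyclic participation has the factor $mn/b$. That work uses stochastic local gradients and uniformly sampled clients.

For SC, the optimal time per constant-factor error reduction is, at high accuracy,
$$\tilde\Theta\big(m\sqrt\kappa+\sqrt{n\kappa}/b+n/b\big).$$
For $m=1$, these are the familiar finite-sum rates [9]–[11], now with lower bounds against all protocols of Section II. Rotation costs only logarithmic factors as long as $m\le\sqrt n/b$. For $b=1$, the networks with $m=1$ and $m=n$ deliver the same number of updates, yet their nonconvex training times differ by about $\sqrt n$.

## VI. CONCLUSION

For whole-message routing through forwarding relays, the routing clock determines the worst-case speed of high-dimensional FL up to logarithms. Random sampling with greedy routing attains this speed. Informed selection may still help on particular datasets, which a worst-case theorem does not exclude.

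The dimension required by our lower bounds is very large, and we have not optimized it or the logarithmic factors. Other open directions are noisy local gradients, aggregation at relays, and capacity shared among compressed messages.
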